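# Estimation in inverse problems and the choice of the SVD basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is observed as $Y_\varepsilon=Kf+\varepsilon\dot W$, where the singular values of $K$ are $O(k^{-\nu})$, $\nu>0$. In ordinary deconvolution the singular value decomposition (SVD) basis is coherent with a wavelet basis, and the WAVE-VD procedure of Kerkyacharian and Picard is nearly minimax in $\mathbb L_p$ over Besov balls $B^s_\pi$. We ask whether, for given singular values, this coherent position of the SVD basis is the most favourable one.

For $1\le\pi,p\le\infty$ and $s>\max(0,1/\pi-1/2,1/\pi-1/p)$, we find the best minimax rate over all such operators, up to logarithmic factors. It beats the WAVE-VD rate by a power of $\varepsilon$ exactly when $\nu>1/2$, $\pi<2$ and $s<(\nu+1/2)(p/\pi-1)$. A single convolution, obtained by permuting the Fourier coefficients of the usual kernel, attains it on all these balls, with an estimator that depends on $\pi$.

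For $\nu>1/2$ we then determine how much of the gain in the exponent survives if one estimator must do at least as well as WAVE-VD on all these balls. For $p\le2$ and $s\ge1/\pi$ all of it survives, and the elbow in the rates disappears. For $p=\infty$ none of it does, whatever the operator.

Section 1 describes the problem and Section 2 gives the optimal rates. Section 3 constructs the kernel and the estimator, and Section 4 treats adaptation. The longer proofs are in two appendices.

**Mathematics Subject Classification.** Primary 62G05, 62G20, 62C20; Secondary 41A46.

**Keywords.** Inverse models, singular value decomposition, needlets, minimax rates, adaptation, Gelfand widths.

## 1. Inverse models with prescribed singular values

Let $\mathbb H$ be the space of real, 1-periodic, square integrable functions, and let $K$ be a compact operator from $\mathbb H$ to a Hilbert space $\mathbb K$. We observe
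$$Y_\varepsilon=Kf+\varepsilon\dot W,\tag{1}$$
where $\dot W$ is a Gaussian white noise on $\mathbb K$ and $\varepsilon\to0$. Let $b_1\ge b_2\ge\dots$ be the singular values of $K$. For $\nu>0$, let $\mathcal K_\nu$ be the class of operators with $\sup_kk^\nu b_k<\infty$. Throughout, $h=\nu+1/2$.

Kerkyacharian and Picard [13] describe the difficulty of (1) as a conflict between two bases: the SVD basis, in which $K$ is easily inverted, and a localised basis, in which $f$ is sparse. Their methods apply when the two are coherent, in the sense that a wavelet of level $j$ is essentially made of singular vectors of rank about $2^j$. This suggests a question.

*If the singular values are fixed and the SVD basis is free, which basis makes $f$ easiest to recover? Is it the coherent one?*

### 1.1. Two examples: deconvolution and rearranged deconvolution

Let $(e_k)_{k\in\mathbb Z}$ be the complex Fourier basis. To a permutation $\sigma$ of $\{1,2,\dots\}$ we associate the convolution operator
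$$K_\sigma e_0=e_0,\qquad K_\sigma e_{\pm k}=\sigma(k)^{-\nu}e_{\pm k}.\tag{2}$$
The identity permutation gives the regular deconvolution problem of [13]. Any other permutation gives an operator with the same singular values and the same singular vectors, paired differently. All these operators belong to $\mathcal K_\nu$.

### 1.2. Besov balls and the WAVE-VD rate

Fix an even $C^\infty$ function $\varphi$ with values in $[0,1]$, supported in $1/2\le|\xi|\le2$, such that $\sum_{j\ge0}\varphi^2(\xi/2^j)=1$ for $|\xi|\ge1$. Let $M_j$ be the Fourier multiplier $\varphi(k/2^j)$, and put
$$B^s_\pi(R)=\Big\{f\in\mathbb H:\ \Big|\int_0^1 f\Big|\le R,\ \ \|M_jf\|_\pi\le R2^{-js}\text{ for all }j\ge0\Big\}.$$
This is a ball of $B^s_{\pi,\infty}$. Our lower bounds use one wavelet level at a time, so the results hold for any value of the third Besov index.

We call $(s,\pi,p)$ *admissible* if
$$1\le\pi,p\le\infty,\qquad s>\max\Big(0,\ \frac1\pi-\frac12,\ \frac1\pi-\frac1p\Big).\tag{3}$$
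The maximal risk of an estimator is $\sup_{f\in B^s_\pi(R)}\mathbb E\|\hat f-f\|_p$.

In regular deconvolution, for $1<p<\infty$ and $s\ge1/\pi$, WAVE-VD has maximal risk $\varepsilon^{\mu_W}$ up to logarithms, where
$$\mu_W(s,\pi,p)=\min\Big\{\frac{s}{s+h},\ \frac{s-1/\pi+1/p}{s+h-1/\pi}\Big\}.\tag{4}$$
This exponent is minimax for that operator; see [13, Theorem 2.1 and the remarks after it] and [8]. The second term is the smaller one in the *sparse zone* $s<h(p/\pi-1)$. We use (4) as a benchmark for all admissible triples.

### 1.3. Wavelet methods, widths, compressed sensing

The statistical theory of (1) usually takes as given an operator that acts on wavelets like an integration of order $\nu$. See Donoho [5], Cohen, Hoffmann and Reiß [4], and, for adaptation with exact rates, Johnstone and Paul [9]. The choice of measurements with prescribed noise levels is studied by Plaskota [14], mainly for Hilbertian classes and Gaussian priors.

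Without noise, the best choice of $n$ linear measurements is described by Gelfand widths. Kashin [12] and Gluskin [7] discovered that random measurements can beat the natural ones; Vybíral [17] gives the widths of Besov balls. With noise, Candès and Davenport [2] bound from below the risk for sparse vectors under any matrix of given Frobenius norm. Jones, Adcock and Hansen [10] compare orderings of the Fourier basis, using as criterion the decay of inner products with wavelets. We know of no earlier determination of the best rate over $\mathcal K_\nu$, with or without adaptation.

Several of our tools are borrowed:

- the restricted isometry property of random Fourier matrices, due to Candès and Tao and to Rudelson and Vershynin [15];
- random sampling of frequencies level by level, as in Adcock, Hansen, Poon and Roman [1];
- constraints of the type used in the Dantzig selector [3] and in polyhedral estimates [11].

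## 2. The best SVD basis

Put $\mu_*=\mu_W$ if $\nu\le1/2$ or $\pi\ge2$. If $\nu>1/2$ and $\pi<2$, put
$$\mu_*(s,\pi,p)=\min\Big\{\frac{s}{s+h},\ \ \frac{s-1/2+1/p}{s+\nu},\ \ \frac{s-1/\pi+1/p}{s+2\nu(1-1/\pi)}\Big\}.\tag{5}$$
We write $\ell=\lceil\log(1/\varepsilon)\rceil$. All bounds are stated for $\varepsilon$ small enough, and the positive constants $c,C$ do not depend on $\varepsilon$.

**Theorem 2.1.**

*(a) Let $\nu>0$ and $K\in\mathcal K_\nu$. For every admissible $(s,\pi,p)$ and $R>0$,*
$$\inf_{\hat f}\sup_{f\in B^s_\pi(R)}\mathbb E\|\hat f-f\|_p\ge c\,\varepsilon^{\mu_*}.$$

*(b) There is a permutation $\sigma$, with $\sigma(k)\le5k$, that has the following property. For $K=K_\sigma$ and any $\nu>0$ there is an estimator $\hat f^\pi$, depending only on $(\varepsilon,\nu,\pi)$, such that for every admissible $(s,\pi,p)$, $R>0$ and $1\le q<\infty$,*
$$\sup_{f\in B^s_\pi(R)}\big(\mathbb E\|\hat f^\pi-f\|_p^q\big)^{1/q}\le C\ell^C\varepsilon^{\mu_*}.$$

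**Remarks.**

1. We have $\mu_*>\mu_W$ if and only if $\nu>1/2$, $\pi<2$ and $s<h(p/\pi-1)$. Indeed, when $\nu>1/2$ and $\pi<2$, both of the last two terms of (5) exceed the last term of (4). For the middle term, $(A+1/p)/(A+h)$ increases with $A$, since $h>1$. For the last term,
$$h-1/\pi-2\nu(1-1/\pi)=(\nu-1/2)(2/\pi-1)>0.$$

2. The threshold $\nu=1/2$ has a simple explanation. Regular deconvolution damps a wavelet of level $j$ by the factor $2^{-j\nu}$. A leading singular vector spread evenly over that level sees each of its wavelets with strength $2^{-j/2}$.

3. Since $\sigma(k)\le5k$, the operator $K_\sigma$ satisfies the variance condition (10) of [13] with Meyer wavelets. The guarantees of WAVE-VD therefore remain valid for it.

4. For $1<\pi<2$, as $\nu\to\infty$,
$$\nu\mu_*\to\min\Big\{s,\ s-\frac12+\frac1p,\ \frac{s-1/\pi+1/p}{2(1-1/\pi)}\Big\}.$$
This is the exponent of the Gelfand widths of $B^s_\pi$ in $\mathbb L_p$, including their small smoothness regime [17]. Thus $\mu_*$ connects the wavelet thresholding rates with the rates of Kashin and Gluskin.

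5. We do not determine the optimal powers of the logarithm, and $\sigma$ is obtained by a probabilistic argument. $\diamond$

Part (b) is proved in Appendix I and part (a) in Appendix II.

## 3. Construction of the kernel and of the estimator

### 3.1. Littlewood–Paley decomposition and discretisation

We use the needlets of [13, Section 3] on the circle. At level $j$ put $N=2^{j+2}$. For $x\in\mathbb R^N$, let $\|x\|_r$ be the usual norm and $|x|_r=N^{-1/r}\|x\|_r$. Then
$$|x|_r\le N^{(1/\pi-1/r)_+}|x|_\pi.\tag{6}$$
Let $\Phi_j=\sum_k\varphi(k/2^j)e_k$, and define
$$x^j=x^j(f)=\big(M_jf(l/N)\big)_{0\le l<N},\qquad S_jx=\frac1N\sum_lx_l\,\Phi_j(\cdot-l/N).$$
Up to normalisation, $x^j$ is the vector of needlet coefficients. The quadrature on $N$ equally spaced points is exact in degree less than $N$. Hence $S_jx^j=M_j^2f$, and $f=\int f+\sum_{j\ge0}S_jx^j$.

The localisation of $\Phi_j$ and the Marcinkiewicz sampling inequality give the standard bounds
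$$\|S_jx\|_p\le C|x|_p,\qquad |x^j(f)|_\pi\le CN^{-s}\quad\text{for }f\in B^s_\pi(R).\tag{7}$$

### 3.2. Rearranging the frequencies

Let $\Omega=(k_1,\dots,k_n)$ be a list of elements of $Z_N=\{-N/2,\dots,N/2-1\}$, with repetitions allowed. Let $A_\Omega$ be the $n\times N$ matrix with entries $n^{-1/2}e_{-k_r}(l/N)$. Its restricted isometry constant $\delta_m$ is the least $\delta$ such that
$$\big|\|A_\Omega x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$$
for all $x\in\mathbb C^N$ with at most $m$ nonzero entries. We need two published facts.

- If $x,x'$ have disjoint supports of size at most $m$, then $|\langle A_\Omega x,A_\Omega x'\rangle|\le\delta_{2m}\|x\|_2\|x'\|_2$ [6, Proposition 6.3].
- There is an absolute constant $C_0\ge1$ with the following property. If the $k_r$ are independent and uniform on $Z_N$, $0<\delta<1$ and $n\ge C_0\delta^{-2}m\log^4N$, then $\mathbb P(\delta_m>\delta)\le N^{-\log^3N}$ [6, Theorem 12.31].

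Put $\Lambda=C_0\log^4N$.

**Lemma 3.1.** *For each $j\ge0$ and each $n\in\{1,2,4,\dots,N\}$ there is a list $\Omega_{j,n}$ of length $n$ such that:*

1. *the squares of its multiplicities sum to at most $8n$;*
2. *$\delta_m\le\sqrt{\Lambda m/n}$ whenever $\Lambda m<n$.*

*For $n=N$ one can take $\Omega_{j,N}=Z_N$.*

*Proof.* Draw the list at random. The sum of squared multiplicities has expectation $n+n(n-1)/N\le2n$, so the first property fails with probability at most $1/4$. By a union bound over $m$, the second fails with probability at most $N^{1-\log^3N}<1/4$. Finally, $A_{Z_N}$ is unitary. □

Fix such lists, with $\Omega_{j,N}=Z_N$.

**Lemma 3.2.** *There is a permutation $\sigma$ such that $\sigma(k)\le5k$ for all $k\ge1$, and $\sigma(|k|)\le5(j+1)^2n$ for every nonzero $k$ in $\Omega_{j,n}$.*

*Proof.* For $k\ge1$, let $\rho(k)$ be the minimum of $k$ and of the numbers $(j+1)^2n$ for which $k$ or $-k$ occurs in $\Omega_{j,n}$. Since $n$ runs over powers of two,
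$$\#\{k:\rho(k)\le T\}\le T+\sum_{j\ge0}\frac{2T}{(j+1)^2}\le5T.$$
Enumerate the positive integers in order of increasing $\rho$, breaking ties arbitrarily, and let $\sigma(k)$ be the rank of $k$. Then $\sigma(k)\le5\rho(k)$. □

This is the permutation of Theorem 2.1. It does not depend on any parameter of the problem.

### 3.3. The estimator

Let $K=K_\sigma$, and let $Y_k$ be the Fourier coefficients of the observation. Put $G_{j,n}=A_{\Omega_{j,n}}^*A_{\Omega_{j,n}}$, so that $G_{j,N}=I$. Define
$$T^{j,n}_l=\frac Nn\sum_{k\in\Omega_{j,n},\ k\ne0}\varphi(k/2^j)\,\sigma(|k|)^\nu\,Y_k\,e_k(l/N),\qquad 0\le l<N,$$
where frequencies are counted with multiplicity.

The function $M_jf$ has only frequencies $|k|<N/2$, so $\mathbb ET^{j,n}=G_{j,n}x^j$. By Lemmas 3.1 and 3.2, the real and imaginary parts of $T^{j,n}_l$ are Gaussian with standard deviation at most $\tau_{j,n}/\ell$, where
$$\tau_{j,n}=3\ell\,\varepsilon\,Nn^{-1/2}\big(5(j+1)^2n\big)^\nu.$$

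Let $J$ be the least integer with $2^J\ge\varepsilon^{-\max(2,1/\nu)}$. For $j\le J$, consider the compact convex set
$$\mathcal C_j=\big\{x\in\mathbb R^N:\ \|T^{j,n}-G_{j,n}x\|_\infty\le\tau_{j,n}\ \text{ for }n=1,2,4,\dots,N\big\}.$$
Both of our estimators have the form
$$\hat f=Y_0+\sum_{j=0}^JS_j\hat x^j,\qquad \hat x^j\in\mathcal C_j\cup\{0\}.\tag{8}$$
For $\hat f^\pi$, the vector $\hat x^j$ minimises $|x|_\pi$ over $\mathcal C_j$, with ties broken by the Euclidean norm. If $\mathcal C_j$ is empty, we put $\hat x^j=0$.

The upper bounds rest on the following deterministic statement.

**Proposition 3.3.** *Let $1\le\pi,p\le\infty$ and $s>\max(0,1/\pi-1/p)$. If $\nu\le1/2$, assume also $s>1/\pi-1/2$. If $j\le J$ and $x,x'\in\mathcal C_j$ satisfy $|x|_\pi,|x'|_\pi\le\ell N^{-s}$, then*
$$|x-x'|_p\le C\ell^C\varepsilon^{\mu_*(s,\pi,p)},$$
*where $C$ depends only on $\nu$.*

## 4. Adaptation

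WAVE-VD does not need to know $\pi$, whereas $\hat f^\pi$ does. We now determine what can be gained without this knowledge. In this section $\nu>1/2$, since otherwise $\mu_*=\mu_W$, and $p\in[1,\infty]$ is fixed.

### 4.1. Effective smoothness

For $t>0$ put
$$a(t)=\frac t{t+h},\qquad u_0(t)=\frac{t+h}{ph},\qquad\lambda(t)=1-\frac{(2\nu-1)t}h.$$
For $0\le v\le1$ put
$$D_t(v)=\Big[\min\big(v,\tfrac12\big)-u_0(t)+\lambda(t)_+\big(v-\tfrac12\big)_+\Big]_+.$$
The function $D_t$ is nondecreasing and 1-Lipschitz. Its zero set is $[0,u(t)]$, where
$$u(t)=\begin{cases}u_0(t)&\text{if }u_0(t)<1/2,\\[2pt] \min\Big\{1,\ \dfrac12+\dfrac{u_0(t)-1/2}{\lambda(t)}\Big\}&\text{if }u_0(t)\ge1/2,\ \lambda(t)>0,\\[6pt] 1&\text{if }u_0(t)\ge1/2,\ \lambda(t)\le0.\end{cases}$$
As the next proof shows, $B^t_{1/u(t)}$ is the largest ball of smoothness $t$ on which the exponent $a(t)$ can be reached. Define
$$s_{\rm ad}=\min\Big\{s,\ \inf\{t>0:\ t-u(t)>s-1/\pi\}\Big\},\qquad\mu_{\rm ad}=a(s_{\rm ad}).\tag{9}$$
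Thus $s_{\rm ad}$ marks the first point at which $B^s_\pi$ ceases to embed in these balls.

**Lemma 4.1.** *For every $t>0$ we have $\mu_*(t,1/u(t),p)=a(t)$ and $t>u(t)-1/p$. For every admissible $(s,\pi,p)$ we have $\mu_W\le\mu_{\rm ad}\le\mu_*$.*

*Proof.* Formulas (4) and (5) make sense for all $s>0$, since their denominators are positive. Clearing denominators gives
$$\frac{s-v+1/p}{s+h-v}\ge a(t)\iff s-v\ge t-u_0(t),\tag{10}$$
$$\frac{s-v+1/p}{s+2\nu(1-v)}\ge a(t)\iff s\ge t+\tfrac12-u_0(t)+\lambda(t)\big(v-\tfrac12\big).\tag{11}$$
Hence $\mu_*(s,1/v,p)\ge a(t)$ if and only if $s\ge t+D_t(v)$. This proves the first identity. The inequality $t>u(t)-1/p$ follows because $a(t)>0$.

For $0<t<s_{\rm ad}$, definition (9) gives
$$s\ge t+(1/\pi-u(t))_+.\tag{12}$$
The right side is at least $t+D_t(1/\pi)$. Therefore $\mu_*\ge a(t)$, and so $\mu_*\ge\mu_{\rm ad}$.

Finally write $\mu_W=a(t_W)$. Then $0<t_W\le s$, and $t_W-u_0(t_W)\le s-1/\pi$ by (10). The function $t-u_0(t)$ is strictly increasing because $ph>1$. Also $u(t)\ge\min(1,u_0(t))$. For $t\le t_W$ it follows that
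$$t-u(t)\le\max\{t-1,\ t-u_0(t)\}\le s-1/\pi.$$
Thus $s_{\rm ad}\ge t_W$. □

### 4.2. Convergence results for adaptive procedures

We say that a family of estimators $(\hat f_\varepsilon)$ *attains the exponent $\mu$ on $B^s_\pi$* if its maximal risk over $B^s_\pi(R)$ is $O(\varepsilon^{\mu-\eta})$ for all $R,\eta>0$.

The adaptive estimator $\hat f^{\rm ad}$ is defined as follows. Let $\mathcal T=\{i/\ell:1\le i\le\ell^2\}$. For $t\in\mathcal T$ let
$$\mathcal F_{j,t}=\big\{x\in\mathbb R^N:\ |x|_{1/u(t')}\le\ell N^{-t'}\text{ for all }t'\in\mathcal T,\ t'\le t\big\}.$$
At each level, take the largest $t$ for which $\mathcal F_{j,t}$ meets $\mathcal C_j$. Let $\hat x^j$ be the point of least Euclidean norm in the intersection, or $0$ if there is no such $t$. Then use (8). This estimator depends only on $(\varepsilon,\nu,p)$.

**Theorem 4.2.** *Let $\nu>1/2$ and $1\le p\le\infty$.*

*(a) For $K=K_\sigma$, every admissible $(s,\pi,p)$, $R>0$ and $1\le q<\infty$,*
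$$\sup_{f\in B^s_\pi(R)}\big(\mathbb E\|\hat f^{\rm ad}-f\|_p^q\big)^{1/q}\le C\ell^C\varepsilon^{\mu_{\rm ad}}.$$

*(b) Let $K\in\mathcal K_\nu$. Suppose that $(\hat f_\varepsilon)$ attains $\mu_W$ on every admissible ball with $\pi\ge2$. Then there is no admissible ball on which it attains an exponent larger than $\mu_{\rm ad}$.*

So among all pairs of an operator in $\mathcal K_\nu$ and an estimator whose exponents are never below $\mu_W$, the pair $(K_\sigma,\hat f^{\rm ad})$ has the best exponent on every admissible ball at once.

**Corollary 4.3.** *Let $\nu>1/2$ and let $(s,\pi,p)$ be admissible.*

1. *If $p\le2$ and $s\ge1/\pi$, then $\mu_{\rm ad}=\mu_*=s/(s+h)$.*
2. *If $\mu_W<1-2/p$, in particular if $p=\infty$, then $\mu_{\rm ad}=\mu_W$.*

*Proof.* 1. We claim that $u(t)\ge\min(t,1)$. Since $p\le2$, we have $u_0(t)\ge1/2+t/(2h)$, which settles the case $t\le1/2$. For $t\ge1/2$ put $v=\min(t,1)$. Then $h\lambda(t)\le1$ and $2v-1\le t$, so
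$$\lambda(t)_+(v-1/2)\le t/(2h).$$
Hence $D_t(v)=0$, which proves the claim. For $t\le s$ we obtain $t-u(t)\le(t-1)_+\le s-1/\pi$. Thus $s_{\rm ad}=s$.

2. With $t_W$ as above, the hypothesis means $u_0(t_W)<1/2$. If $t_W=s$, there is nothing to prove. Otherwise $t_W-u_0(t_W)=s-1/\pi$. For $t$ slightly larger than $t_W$ we then have $t-u(t)=t-u_0(t)>s-1/\pi$, so $s_{\rm ad}=t_W$. □

**Remarks.**

1. The gain can survive entirely, in part, or not at all, as the following examples show.

| $\nu$ | $(s,\pi,p)$ | $\mu_W$ | $\mu_{\rm ad}$ | $\mu_*$ |
|---|---|---|---|---|
| $2$ | $(1,1,2)$ | $1/5$ | $2/7$ | $2/7$ |
| $1$ | $(1.3,1,3)$ | $\approx0.352$ | $\approx0.363$ | $\approx0.464$ |
| $1$ | $(2,1,\infty)$ | $2/5$ | $2/5$ | $1/2$ |

2. Functions of bounded variation belong to $B^1_1$. On this ball, in $\mathbb L_2$ and for every $\nu>1/2$, permuting the Fourier coefficients of the kernel raises the exponent from $1/(2\nu+1)$ to $2/(2\nu+3)$. The latter is the exponent for Lipschitz functions.

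3. For the uniform norm, Theorem 4.2 gives the coherent setting of [13] a new optimality property. No operator in $\mathcal K_\nu$ and no estimator can improve on $\mu_W$ for one admissible ball without falling below $\mu_W$ for another. $\diamond$

## 5. Appendix I: Proof of the upper bounds

Here $U\lesssim V$ means $U\le C\ell^CV$. For $j\le J$ we have $\Lambda\lesssim1$ and $\tau_{j,n}\lesssim\varepsilon Nn^{\nu-1/2}$.

### 5.1. Proof of Proposition 3.3

The constants in this proof depend only on $\nu$. Put $z=x-x'$, and let $z_1^*\ge\dots\ge z_N^*$ be the moduli of its entries. We know that
$$|z|_\pi\lesssim N^{-s},\qquad\|z\|_1\lesssim N^{1-s},\qquad\|G_{j,n}z\|_\infty\le2\tau_{j,n}.$$
Since $\sum_{m\le N}1/m\le1+\log N$,
$$|z|_p\lesssim\max_m\,(m/N)^{1/p}z_m^*.\tag{13}$$
We prove three bounds on $z_m^*$ and then combine them.

*Step 1: two direct bounds.* The bound on $|z|_\pi$ and the constraint with $n=N$ give
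$$z_m^*\lesssim N^{-s}(N/m)^{1/\pi},\tag{A}$$
$$z_m^*\lesssim\varepsilon N^h.\tag{B}$$

*Step 2: a bound from the short lists.* Let $\nu>1/2$. We claim that for every $m$ and every dyadic $n\le N$,
$$z_m^*\lesssim\varepsilon Nn^{\nu-1/2}+N^{1-s}(mn)^{-1/2}.\tag{14}$$
If $n<8\Lambda m$, this follows from $z_m^*\le\|z\|_1/m$.

Otherwise $\delta:=\delta_{2m}\le\sqrt{2\Lambda m/n}\le1/2$. Write $z=z^0+z^1+\cdots$, where $z^0$ carries the $m$ largest entries, $z^1$ the next $m$, and so on. Each entry of $z^i$ has modulus at most $\|z^{i-1}\|_1/m$, so $\sum_{i\ge1}\|z^i\|_2\le\|z\|_1/\sqrt m$. With $A=A_{\Omega_{j,n}}$,
$$\begin{aligned}\tfrac12\|z^0\|_2^2\le\|Az^0\|_2^2&\le|\langle z^0,G_{j,n}z\rangle|+\sum_{i\ge1}|\langle Az^0,Az^i\rangle|\\&\le\|z^0\|_2\big(2\sqrt m\,\tau_{j,n}+\delta\|z\|_1/\sqrt m\big).\end{aligned}$$
Hence $z_m^*\le\|z^0\|_2/\sqrt m\le4\tau_{j,n}+2\delta\|z\|_1/m$, which gives (14).

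The two terms in (14) are equal at $n_*=(N^{-s}m^{-1/2}/\varepsilon)^{1/\nu}$. Their common value bounds $z_m^*$: with $\kappa=1/(2\nu)$,
$$z_m^*\lesssim\varepsilon^\kappa N\big(N^{-s}m^{-1/2}\big)^{1-\kappa}.\tag{C}$$
To see this, distinguish three cases.

- If $1\le n_*\le N$, use (14) with a dyadic $n$ within a factor 2 of $n_*$.
- If $n_*>N$, use (B) and $\varepsilon N^h\le\varepsilon Nn_*^{\nu-1/2}$.
- If $n_*<1$, use $z_m^*\le\|z\|_1/m\lesssim N^{1-s}(mn_*)^{-1/2}$.

*Step 3: combination.* Write $N=\varepsilon^{-X}$ and $N/m=\varepsilon^{-w}$, so that $(X,w)$ lies in the cone $0\le w\le X$. The three bounds say that $(m/N)^{1/p}z_m^*\lesssim\varepsilon^E$, where $E$ is any of the affine functions
$$\begin{aligned}E_A&=w/p+sX-w/\pi,\\E_B&=w/p+1-hX,\\E_C&=w/p+\kappa-X+(1-\kappa)\big(sX+(X-w)/2\big).\end{aligned}$$
The last one is available when $\nu>1/2$. By (13), it suffices to show that at each point of the cone one of them is at least $\mu_*$.

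Let $O=(0,0)$ and $V_1=(1/(s+h),0)$. Then $E_B(O)=1>\mu_*$, and all three functions equal $s/(s+h)$ at $V_1$.

Suppose first that $\nu>1/2$ and $\pi<2$. Let $V_i=(X_i,X_i)$ for $i=2,3$, where
$$X_2=\frac1{s+\nu}<X_3=\frac1{s+2\nu(1-1/\pi)}.$$
Substitution gives
$$E_B(V_2)=E_C(V_2)=\big(s-\tfrac12+\tfrac1p\big)X_2,\qquad E_A(V_3)=E_C(V_3)=\big(s-\tfrac1\pi+\tfrac1p\big)X_3.$$
The values at $V_1,V_2,V_3$ are the three terms of (5). Therefore $E_B\ge\mu_*$ on the triangle $OV_1V_2$, and $E_C\ge\mu_*$ on the triangle $V_1V_2V_3$. Every other point of the cone has the form $\theta P$ with $\theta\ge1$ and $P\in[V_1,V_3]$. Since $E_A$ is linear and $\mu_*>0$, we have $E_A(\theta P)\ge\mu_*$.

If $\nu\le1/2$ or $\pi\ge2$, let $V_4=(X_4,X_4)$ with $X_4=1/(s+h-1/\pi)$. Both $E_A(V_4)$ and $E_B(V_4)$ equal the second term of (4). We use $E_B$ on the triangle $OV_1V_4$ and $E_A$ beyond it. □

### 5.2. Proof of Theorems 2.1(b) and 4.2(a)

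Let $f\in B^s_\pi(R)$, and let $\mathcal E$ be the event that $x^j\in\mathcal C_j$ for all $j\le J$. There are at most $C\varepsilon^{-C}$ scalar constraints, and each fails with probability at most $4e^{-\ell^2/4}$. So $\mathbb P(\mathcal E^c)$ decreases faster than any power of $\varepsilon$, uniformly in $f$.

We always have $\|\hat x^j\|_\infty\le\|T^{j,N}\|_\infty+\tau_{j,N}$. Each moment of $\|\hat f-f\|_p$ is therefore bounded by a power of $1/\varepsilon$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is negligible. The constant term contributes $O(\varepsilon)$.

By (6) and (7), the levels $j>J$ contribute at most
$$C2^{-J(s-(1/\pi-1/p)_+)}\le C\varepsilon^{\mu_*}.$$
For $\pi\ge p$, this inequality holds because $s+h>1/2$. For $\pi<p$, it holds because (3) gives $s+h-1/\pi>\nu$ and, when $\nu>1/2$, also $s+2\nu(1-1/\pi)>1/2$.

Since $J\lesssim1$, it remains to bound $\max_j|\hat x^j-x^j|_p$ on $\mathcal E$.

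*The estimator $\hat f^\pi$.* On $\mathcal E$, for small $\varepsilon$, we have $|\hat x^j|_\pi\le|x^j|_\pi\le\ell N^{-s}$. Proposition 3.3 gives $|\hat x^j-x^j|_p\lesssim\varepsilon^{\mu_*}$.

*The estimator $\hat f^{\rm ad}$.* Let $t$ be the largest point of $\mathcal T$ strictly below $s_{\rm ad}$. For small $\varepsilon$ it exists, and $s_{\rm ad}-t\le1/\ell$. By (6), (7) and (12), we have $x^j\in\mathcal F_{j,t}$. These sets decrease with $t$, so on $\mathcal E$ we also have $\hat x^j\in\mathcal F_{j,t}\cap\mathcal C_j$.

Apply Proposition 3.3 with parameters $(t,1/u(t),p)$. By Lemma 4.1,
$$|\hat x^j-x^j|_p\lesssim\varepsilon^{a(t)}\le C\varepsilon^{\mu_{\rm ad}},$$
because $a$ is 1-Lipschitz and $\varepsilon^{-1/\ell}\le e$. The other terms are absorbed, since $\mu_{\rm ad}\le\mu_*$. □

## 6. Appendix II: Proof of the lower bounds

### 6.1. Nearly invisible spikes

Let $b_k\le Lk^{-\nu}$. In this appendix $N=2^j$, and $(\psi_{jk})_k$ are the $N$ periodised Meyer wavelets of level $j$. For $\theta\in\mathbb R^N$ put $F_\theta=N^{-1/2}\sum_k\theta_k\psi_{jk}$. We use three standard properties:

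- $c|\theta|_r\le\|F_\theta\|_r\le C|\theta|_r$ for $1\le r\le\infty$;
- $F_\theta\in B^s_\pi(R)$ whenever $|\theta|_\pi\le cN^{-s}$, with $c$ small enough;
- $\big|(N^{1/2}\langle g,\psi_{jk}\rangle)_k\big|_1\le C\|g\|_1$ for every $g\in\mathbb L_1$.

Define $U:\mathbb R^N\to\mathbb K$ by $U\theta=N^{1/2}KF_\theta$. It is the composition of $K$ with an isometry, so its singular values satisfy $\beta_k\le b_k$.

The Kullback divergence between the laws of (1) under $f_1$ and $f_2$ is $\|K(f_1-f_2)\|^2/(2\varepsilon^2)$. The two-point inequality [16, Chapter 2] therefore gives, for any estimator,
$$\|K(f_1-f_2)\|\le C\varepsilon\quad\Longrightarrow\quad\max_{i=1,2}\mathbb E_{f_i}\|\hat f-f_i\|_p\ge c\|f_1-f_2\|_p.\tag{15}$$

The next lemma adapts the averaging argument used classically for lower bounds on widths. We write $\mathbf 1_i$ for the coordinate vectors of $\mathbb R^N$.

**Lemma 6.1.** *For each integer $0\le n\le N/6$ there are an index $i$ and a vector $y$ such that $z=\mathbf 1_i-y$ satisfies*
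$$\|y\|_2^2\le\frac{3n}N,\qquad z_i\ge\frac12,\qquad\|z\|_2\le1,\qquad\|Uz\|^2\le\frac3N\sum_{n<k\le N}b_k^2.$$

*Proof.* Let $P$ be the orthogonal projection onto the span of the first $n$ right singular vectors of $U$. Then
$$\sum_i\|P\mathbf 1_i\|_2^2=n,\qquad\sum_i\|U(I-P)\mathbf 1_i\|^2=\sum_{n<k\le N}\beta_k^2.$$
By Markov's inequality, for some $i$ both summands are at most three times their averages. Take $y=P\mathbf 1_i$. Then $z_i=\|z\|_2^2=1-\|y\|_2^2\ge1/2$. □

For any height $H>0$ this vector satisfies
$$\|F_{Hz}\|_p\ge cHN^{-1/p}.\tag{16}$$
We use two choices of $n$.

**(I)** For any $\nu>0$, the choice $n=\lfloor N/6\rfloor$ gives $\|KF_{Hz}\|\le CHN^{-h}$.

**(II)** For $\nu>1/2$ and $1/2\le v\le1$, take $n=\lfloor N^{2(1-v)}/6\rfloor$. Since $\sum_{k>n}b_k^2\le C(n+1)^{1-2\nu}$, this gives
$$|y|_2\le N^{-v},\qquad\|KF_{Hz}\|\le CHN^{-v-2\nu(1-v)}.$$

### 6.2. Proof of Theorem 2.1(a)

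We prove a lower bound for each term of the minimum defining $\mu_*$.

*The term $s/(s+h)$.* Let $N$ be the least power of two with $N^{-(s+h)}\le\varepsilon$, and let $H=c_0N^{-s}$. Take $f=F_{H\omega}$ with $\omega$ uniform on $\{-1,1\}^N$. For small $c_0$, all these functions lie in the ball.

The vector $\omega$ has identity covariance. In the singular basis of $U$, the $k$-th coordinate of $Kf$ therefore has variance $H^2\beta_k^2/N$. Gaussian laws maximise entropy for a given variance, so the mutual information satisfies
$$I(\omega;Y_\varepsilon)\le\frac12\sum_{k\le N}\log\Big(1+\frac{H^2\beta_k^2}{N\varepsilon^2}\Big)\le\frac N2\int_0^1\log\big(1+c_0^2L^2x^{-2\nu}\big)\,dx.$$
For small $c_0$ this is at most $N/10$. The signs are independent, so $\sum_kI(\omega_k;Y_\varepsilon)\le N/10$.

By Fano's inequality and the concavity of entropy, any estimate of $\omega$ has an expected proportion of wrong signs of at least $1/4$. Apply this to the signs of $\langle\hat f,\psi_{jk}\rangle$. The third property above shows that the average of $\mathbb E\|\hat f-f\|_1$ is at least $cH\ge c\varepsilon^{s/(s+h)}$. The same bound follows in $\mathbb L_p$.

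*The term $(s-1/r+1/p)/(s+h-1/r)$, with $r=\max(\pi,2)$.* Use (I) with $H=c_0N^{1/r-s}$ and $N^{-(s+h-1/r)}\asymp\varepsilon$. Since
$$|z|_\pi\le|z|_r\le N^{-1/r}\|z\|_2\le N^{-1/r},$$
the function $F_{Hz}$ lies in the ball. Apply (15) and (16) to $F_{Hz}$ and $0$. This gives the last term of (4) when $\pi\ge2$, and the middle term of (5) when $\pi<2$.

*The last term of (5), for $\nu>1/2$ and $\pi<2$.* Use (II) with $v=1/\pi$. Then $|z|_\pi\le N^{-1/\pi}+|y|_2\le2N^{-1/\pi}$. Take $H=c_0N^{1/\pi-s}$ and $N^{-(s+2\nu(1-1/\pi))}\asymp\varepsilon$, and conclude in the same way.

*The last term of (4), for $\nu\le1/2$ and $\pi<2$.* Take $H=c_0N^{1/\pi-s}$ and $N^{-(s+h-1/\pi)}\asymp\varepsilon$. The $N$ functions $F_{H\mathbf 1_i}$ lie in the ball, and their mutual distances in $\mathbb L_p$ are at least $cHN^{-1/p}$.

We have $\sum_i\|U\mathbf 1_i\|^2\le CN^{1-2\nu}\log N$. The average Kullback divergence from the law under $f=0$ is thus at most
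$$C\varepsilon^{-2}H^2N^{-2h}\log N\le Cc_0^2\log N.$$
For small $c_0$, Fano's inequality bounds the maximal risk below by $cHN^{-1/p}$, which is the required order. □

### 6.3. Proof of Theorem 4.2(b)

Suppose that $(\hat f_\varepsilon)$ also attains an exponent $\mu>\mu_{\rm ad}$ on an admissible ball $B^s_\pi$. Theorem 2.1(a) gives $\mu\le\mu_*\le a(s)$. Hence $s_{\rm ad}<s$. Also $\pi<2$, since otherwise $\mu_*=\mu_W\le\mu_{\rm ad}$.

By (9), there is $t>0$ with
$$a(t)<\mu,\qquad t-u(t)>s-1/\pi.\tag{17}$$
The first inequality implies $t<s$. The second then implies $u(t)<1$.

We shall find $r\ge2$ with $\mu_W(t,r,p)=a(t)$, a number $a'<a(t)$, and for each small $\varepsilon$ two functions such that
$$f_1\in B^s_\pi(1),\quad f_2\in B^t_r(1),\quad\|K(f_1-f_2)\|\le C\varepsilon,\quad\|f_1-f_2\|_p\ge c\varepsilon^{a'}.\tag{18}$$
The triple $(t,r,p)$ is then admissible, since $r\ge2$ and $\mu_W(t,r,p)>0$. By our hypotheses, the risks at $f_1$ and $f_2$ are both $O(\varepsilon^{a(t)-\eta})$ for every $\eta>0$. This contradicts (15).

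*Case 1: $u_0(t)\ge1/2$.* Take $r=2$, so that $\mu_W(t,2,p)=a(t)$ by (10). Since $1/2\le u(t)<1$, we have $\lambda(t)>0$. By (17), we can choose $v\in(u(t),1)$ with $t-v\ge s-1/\pi$.

Use (II) with $H=c_0N^{v-t}$ and $N^{-(t+2\nu(1-v))}\asymp\varepsilon$. Put $f_1=F_{H\mathbf 1_i}$ and $f_2=F_{Hy}$. Then
$$|H\mathbf 1_i|_\pi=c_0N^{v-t-1/\pi}\le c_0N^{-s},\qquad|Hy|_2\le c_0N^{-t}.$$
Together with (II) and (16), this gives (18) with
$$a'=\frac{t-v+1/p}{t+2\nu(1-v)}.$$
Since $D_t(v)>0$ and $\lambda(t)>0$, equivalence (11) shows that $a'<a(t)$.

*Case 2: $u_0(t)<1/2$.* Put $u=u(t)=u_0(t)$ and $r=1/u\in(2,\infty]$. Again $\mu_W(t,r,p)=a(t)$ by (10). By (17), we can choose $\gamma>0$ with $2\gamma\le t-u-(s-1/\pi)$. Put $A=t-u-\gamma(1-2u)$, so that
$$s-1/\pi+\gamma\le A<t-u_0(t).$$

Use (I) with $H=c_0N^{-A}$ and $N^{-(A+h)}\asymp\varepsilon$. Split $z=z'+z''$, where $z'$ keeps the entries of modulus larger than $N^{-\gamma}$. Since $\|z\|_2\le1$ and $1\le\pi<2<r$,
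$$\|z'\|_\pi\le N^{\gamma(2/\pi-1)}\le N^\gamma,\qquad\|z''\|_r\le N^{-\gamma(1-2u)}.$$
Hence $|Hz'|_\pi\le c_0N^{-s}$ and $|Hz''|_r\le c_0N^{-t}$.

Put $f_1=F_{Hz'}$ and $f_2=-F_{Hz''}$, so that $f_1-f_2=F_{Hz}$. Then (I) and (16) give (18) with $a'=(A+1/p)/(A+h)$. Since $A<t-u_0(t)$, equivalence (10) shows that $a'<a(t)$. □
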